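# Listing and Recognizing the Minimal Covers of the Robust Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A robust knapsack set with an integer budget of uncertainty is determined by its minimal cover inequalities. This note asks what can be done with the complete list of these inequalities, and which lists occur. We show that the minimal covers, and also the maximal feasible sets, can be generated from the data with polynomial delay and polynomial space. Given only the complete list of minimal covers, a linear function can be optimized over the set in time polynomial in the size of the list. Nevertheless, it is NP-complete to decide whether a given list comes from a robust knapsack, even if every cover has at most three items. For covers of two items this decision is polynomial.

Keywords: Robust knapsack problem, Minimal cover, Polynomial delay, Recognition

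## 1. Introduction

In the robust knapsack problem (RKP) of Bertsimas and Sim [2], a subset $K$ of $N=\{1,\dots,n\}$ is *feasible* if

$$f(K)=a(K)+\max\{d(T)\mid T\subseteq K,\ |T|\le\Gamma\}\le b. \tag{1}$$

Here $a(K)=\sum_{j\in K}a_j$, and similarly for other vectors. The weights $a_j$ and deviations $d_j$ are nonnegative integers with $a_j+d_j\le b$, and the budget $\Gamma$ is an integer between $1$ and $n$. An infeasible set is a *cover*. Let $S$ be the set of characteristic vectors of feasible sets. Let $\mathcal C$ be the family of minimal covers, and $\mathcal M$ the family of maximal feasible sets.

Park [12] expressed $S$ as a union of $n-\Gamma+1$ ordinary knapsack sets, and deduced that the inequality $\sum_{j\in C}x_j\le |C|-1$ of a given $C\in\mathcal C$ can be lifted in polynomial time. Lifting and separation are studied further in [7, 8]. Our subject is the family $\mathcal C$ as a whole, which does not seem to have been examined.

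For an ordinary knapsack this family is well understood. It can be listed efficiently, and $|\mathcal C|$ and $|\mathcal M|$ differ by a factor of at most $n$. From $\mathcal C$ alone one can compute $\mathcal M$, and even a knapsack inequality defining $S$, in polynomial time; see Peled and Simeone [13] and Crama [5]. These results rest on a single ranking of the items from heavy to light, which (RKP) need not have.

Something can still be obtained from [12], since it shows that the covers are the solutions of a monotone system of $n-\Gamma+1$ linear inequalities. The results of Boros et al. [4] then give a quasi-polynomial incremental algorithm for $\mathcal C$, and the bound $|\mathcal M|\le n(n-\Gamma+1)|\mathcal C|$. Elbassioni [6] gives quasi-polynomial algorithms of this kind for several nonlinear constraints. For a general union of knapsack sets, however, generating $\mathcal C$ includes the hypergraph transversal problem, and generating $\mathcal M$ is NP-hard [4].

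In this note, we prove that the unions arising from (RKP) behave much better. With $\Gamma$ as part of the input, both $\mathcal C$ and $\mathcal M$ can be listed in polynomial space with *polynomial delay*, that is, with polynomial time before, between and after the outputs. When $\mathcal C$ is nonempty, we have

$$|\mathcal M|\le n|\mathcal C|\qquad\text{and}\qquad|\mathcal C|\le n^2|\mathcal M|^2,$$

and the exponent of $|\mathcal M|$ in the second bound cannot be lowered. The (0, 1) program formed by all minimal cover inequalities is solvable in time polynomial in its size, without knowledge of $a,d,b,\Gamma$. The analogy with [13] fails at the last step: deciding whether such data exist is NP-complete, both when $\Gamma$ is free and for each fixed $\Gamma$.

## 2. Minimal Covers and Branching Procedure

In Sections 2 and 3 we assume that $N$ is a cover, since otherwise every set is feasible. We also assume $d_1\ge\dots\ge d_n$ and put $d_{n+1}=0$. We write $K+j$ and $K-j$ for adding and deleting an item, and $x^+=\max(x,0)$.

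Let $\ell(K)$ be the $\Gamma$-th smallest index in $K$ if $|K|\ge\Gamma$, and let $\ell(K)=n+1$ otherwise. Note that $\ell(K)$ cannot increase when $K$ grows. It follows from (1) that

$$f(K+j)-f(K)=a_j+(d_j-d_{\ell(K)})^+\quad\text{for } j\notin K. \tag{2}$$

Thus the ranking of the items changes as the knapsack is filled. The next lemma gives the part of the ranking that persists.

**Lemma 1:** *Let $P$, $X$ and $\{j\}$ be disjoint, with $X\neq\emptyset$. Let $i$ be an item of largest deviation in $X$, and let $Y=P\cup(X-i)$. If $f(P+j)\ge f(P+i)$, then $f(Y+j)\ge f(Y+i)$.*

**Proof.** Let $\theta=d_{\ell(P)}$ and $\theta'=d_{\ell(Y)}$, so that $\theta\le\theta'$. Put $\varphi(x)=(x-\theta)^+-(x-\theta')^+$. By (2),

$$f(Y+j)-f(Y+i)=f(P+j)-f(P+i)+\varphi(d_i)-\varphi(d_j).$$

If $\theta=\theta'$, then $\varphi=0$ and we are done. Otherwise $Y$ has at least $\Gamma$ items of deviation at least $\theta'$, while $P$ has fewer. One of them lies in $X-i$, and so $d_i\ge\theta'$. Hence $\varphi(d_i)=\theta'-\theta$, which is the maximum of $\varphi$. ■

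For disjoint $P,R\subseteq N$, the *interval* of $(P,R)$ is $\{K\mid P\subseteq K\subseteq P\cup R\}$. Let $\mathcal C(P,R)$ be the family of minimal sets $X\subseteq R$ such that $P\cup X$ is a cover.

**Definition 1:** *The pair $(P,R)$ is open if $P$ is feasible and $P\cup R$ is a cover. An item $j\in R$ is a leader of an open pair if every $X\in\mathcal C(P,R)$ with $j\notin X$ has an item $i$ such that $(P+j)\cup(X-i)$ is a cover.*

By Lemma 1, every open pair has a leader, namely any $j\in R$ that maximizes $f(P+j)$. Branching on such items is a known technique for vertex decomposable complexes [14] and shellable Boolean functions [3]. Lemma 1 is what makes it available for (RKP).

**Branching Procedure for (RKP)**

Start with the root $(\emptyset,N)$. At each open node $(P,R)$, choose any leader $j$ and create the children $(P+j,R-j)$ and $(P,R-j)$. A node that is not open is a leaf. It is a *cover leaf* if $P$ is a cover, and a *feasible leaf* if $P\cup R$ is feasible.

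**Lemma 2:** *The map $(P,R)\mapsto P$ is a bijection from the cover leaves to $\mathcal C$. Every open node has a cover leaf below it. The number of feasible leaves is at most $1+\sum_{C\in\mathcal C}(|C|-1)$.*

**Proof.** First, we show by induction that every node $(P,R)$ satisfies

$$P\cup X\in\mathcal C\quad\text{for all }X\in\mathcal C(P,R). \tag{3}$$

This is clear at the root. It passes to the child $(P,R-j)$ because $\mathcal C(P,R-j)\subseteq\mathcal C(P,R)$.

For the other child, let $X\in\mathcal C(P+j,R-j)$. Then $X+j$ contains some $Y\in\mathcal C(P,R)$. If $j\notin Y$, then $(P+j)\cup(Y-i)$ is a cover for some $i\in Y$, since $j$ is a leader. This contradicts the minimality of $X$. So $j\in Y$, and the minimality of $X$ gives $Y=X+j$. Thus (3) holds at this child too.

At a cover leaf, (3) with $X=\emptyset$ gives $P\in\mathcal C$. The intervals of the leaves below any node partition the interval of that node. Hence every open node has a cover leaf below it. Also, each $C\in\mathcal C$ lies in the interval of exactly one cover leaf, and there $P=C$ by minimality.

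Finally, consider an open node that branches on $j$. The interval of its child $(P+j,R-j)$ contains the cover $P\cup R$. So there is a cover leaf at or below this child, and its minimal cover $C$ contains $j$. The pair $(C,j)$ determines the node. Hence there are at most $\sum_{C\in\mathcal C}|C|$ open nodes. The number of leaves is one more than the number of open nodes, and $|\mathcal C|$ of them are cover leaves. ■

**Proposition 1:** *Given $a,d,b,\Gamma$, the family $\mathcal C$ can be listed without repetition, in polynomial space and with a delay of $O(n^2)$ arithmetic operations.*

**Proof.** Traverse the tree depth first, choosing $j$ to maximize $f(P+j)$. By (2), a node takes $O(n)$ operations. The depth is at most $n$, and every open node has a cover leaf below it. So only $O(n)$ nodes are visited before, between and after the cover leaves. ■

**Proposition 2:** *Suppose that only $N$ and the complete family $\mathcal C$ of an instance of (RKP) are given. In time polynomial in $n$ and $|\mathcal C|$, one can maximize a given linear function over $S$, compute $|S|$, and list $\mathcal M$. Moreover,*

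$$|\mathcal M|\le 1+\sum_{C\in\mathcal C}(|C|-1). \tag{4}$$

**Proof.** By (3), at every node we have

$$\mathcal C(P,R)=\{C\setminus P\mid C\in\mathcal C,\ P\subseteq C\subseteq P\cup R\}.$$

A set is a cover exactly when it contains a member of $\mathcal C$. So Definition 1 can be tested from the list, and a leader is found by trying each $j\in R$. By Lemma 2, the whole tree is built in polynomial time.

The intervals of the feasible leaves partition the feasible sets, and optimizing or counting over an interval is immediate. Each member of $\mathcal M$ equals $P\cup R$ for a feasible leaf. This gives (4), and $\mathcal M$ is obtained by testing these sets for maximality. ■

## 3. Maximal Feasible Sets and Listing Procedure

For a general union of knapsack sets, (4) has no polynomial converse. For even $n$, the union of the $n/2$ sets $\{x\in\{0,1\}^n\mid x_{2i-1}+x_{2i}\le0\}$ has $n/2$ maximal members and $2^{n/2}$ minimal covers. For (RKP), in contrast, every minimal cover can be read off from two maximal feasible sets.

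**Proposition 3:** *We have $|\mathcal C|\le s^2\le n^2|\mathcal M|^2$, where $s=\sum_{K\in\mathcal M}(n-|K|)$. For every $\Gamma$, there is an instance with $n=4\Gamma-2$, $|\mathcal M|=2\binom{2\Gamma-1}{\Gamma}$ and $|\mathcal C|=|\mathcal M|^2/4$.*

**Proof.** Fix two linear orders of $N$. Order 1 is by nonincreasing $a_j+d_j$, and order 2 is by nonincreasing $a_j$. For each of the $s$ pairs $(K,j)$ with $K\in\mathcal M$ and $j\notin K$, define

$$W_\nu(K,j)=\{j\}\cup\{i\in K\mid i\text{ precedes }j\text{ in order }\nu\},\qquad \nu=1,2.$$

Let $C\in\mathcal C$. Let $U$ consist of its $\min(\Gamma,|C|)$ smallest indices, and let $V=C\setminus U$. Then $f(C)=a(C)+d(U)$.

Let $j$ be the last item of $U$ in order 1, and choose $K\in\mathcal M$ containing $C-j$. Then $j\notin K$ and $U\subseteq W_1(K,j)$. If $W_1(K,j)$ had an item $i\notin C$, we would get

$$f(K)\ge a(C-j+i)+d(U-j+i)\ge f(C)>b,$$

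which is impossible. Hence $U\subseteq W_1(K,j)\subseteq C$.

If $V\ne\emptyset$, let $j'$ be its last item in order 2, and choose $K'\in\mathcal M$ containing $C-j'$. An item $i\in W_2(K',j')\setminus C$ would give $f(K')\ge a(C-j'+i)+d(U)>b$. Hence $V\subseteq W_2(K',j')\subseteq C$.

If $W_1(K,j)$ is a cover, it equals $C$. Otherwise $V\neq\emptyset$ and $C=W_1(K,j)\cup W_2(K',j')$. So each pair $(K,j)$ accounts for at most $s$ minimal covers, and the bound follows.

For the example, let $r=2\Gamma-1$ and $b=r\Gamma+\Gamma-1$. Take a set $A$ of $r$ items with $(a_j,d_j)=(0,r)$ and a set $B$ of $r$ items with $(a_j,d_j)=(1,0)$. A set is a cover exactly when it has at least $\Gamma$ items from each of $A$ and $B$. So $|\mathcal C|=\binom r\Gamma^2$ and $|\mathcal M|=2\binom r{\Gamma-1}=2\binom r\Gamma$. ■

In this example the tree of Section 2 is larger than $\mathcal M$ by an exponential factor. To list $\mathcal M$ with polynomial delay, we use the reverse search method of Avis and Fukuda [1] instead.

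For $l\in\{\Gamma,\dots,n+1\}$, let $w^l_j=a_j+(d_j-d_l)^+$. These are the coefficients of the knapsack set $S_l$ of [12]. If $\ell(K)=l$, then

$$f(K)=\Gamma d_l+w^l(K)\qquad\text{and}\qquad f(K+j)=f(K)+w^l_j\quad\text{for }j\notin K. \tag{5}$$

Fix an order of $N$ by nonincreasing $w^l_j$, and let $I(l,k)$ be the set of its first $k$ items, where $0\le k\le n$.

**Definition 2:** *A state is a triple $(l,k,P)$ with $P\subseteq I(l,k)$. A witness for it is a feasible set $K$ such that $\ell(K)=l$, $K\cap I(l,k)=P$, and $K+j$ is a cover for every $j\in I(l,k)\setminus P$.*

**Lemma 3:** *In polynomial time, one can find a witness for a given state or decide that none exists.*

**Proof.** Let $\mathcal K$ be the family of all sets $K$ with $\ell(K)=l$ and $K\cap I(l,k)=P$. Let $\tau$ be the minimum of $w^l_j$ over $I(l,k)\setminus P$, with $\tau=\infty$ if this set is empty. By (5), a set $K\in\mathcal K$ is a witness exactly when

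$$b-\tau<f(K)\le b.$$

For $l\le n$, the condition $\ell(K)=l$ says that $K$ contains $l$ and exactly $\Gamma-1$ smaller indices. For $l=n+1$, it says that $|K|<\Gamma$. So we can test whether $\mathcal K$ is empty. If it is not, sorting gives members $K^-$ and $K^+$ of least and greatest $w^l$-weight. There is no witness if $f(K^-)>b$ or $f(K^+)\le b-\tau$.

Otherwise, pass from $K^-$ to $K^+$ within $\mathcal K$ in at most $n$ steps. For $l\le n$, exchange indices below $l$ one for one, and add or delete indices above $l$ singly. For $l=n+1$, first delete items and then add items, one at a time. Each step brings in at most one item, and this item lies outside $I(l,k)$. So $f$ increases by at most $\tau$ in a step. The first set of the sequence with $f(K)>b-\tau$ is therefore a witness. ■

**Proposition 4:** *Given $a,d,b,\Gamma$, the family $\mathcal M$ can be listed without repetition, with polynomial delay and in polynomial space.*

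**Proof.** For a state that has a witness, compute one by Lemma 3 and extend it greedily to a maximal feasible set. Break all ties by fixed rules, and call the result $\Phi(l,k,P)$. No item of $I(l,k)\setminus P$ can enter during the extension. Hence

$$\Phi(l,k,P)\cap I(l,k)=P\qquad\text{and}\qquad \ell(\Phi(l,k,P))\le l. \tag{6}$$

Let $K\in\mathcal M$ and $l=\ell(K)$. For every $k$, the set $K$ is itself a witness for $(l,k,K\cap I(l,k))$. So $\Phi_k(K)=\Phi(l,k,K\cap I(l,k))$ is defined, and $\Phi_n(K)=K$. Let $\kappa(K)$ be the least $k$ with $\Phi_k(K)=K$. Call $K$ a *root* if $\kappa(K)=0$. Otherwise define its *parent* to be $K'=\Phi_{k-1}(K)$, where $k=\kappa(K)$.

By (6), $\ell(K')\le l$, and $K'$ agrees with $K$ on $I(l,k-1)$. If $\ell(K')=l$, it follows that $\Phi_{k-1}(K')=K'$, so $\kappa(K')<k$. Thus $(\ell,\kappa)$ decreases lexicographically from child to parent. The parent relation is therefore a forest on $\mathcal M$ of depth less than $(n+1)^2$.

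The roots are among the sets $\Phi(l,0,\emptyset)$. Every child of a set $K'$ has the form $\Phi(l,k,P)$, where $k\ge1$ and $P$ agrees with $K'$ on $I(l,k-1)$. There are two such $P$ for each $(l,k)$, and so $O(n^2)$ candidates. The parent of each candidate is computable in polynomial time. Hence the roots, and the children of any node, can be found in polynomial time. Since the depth is polynomial, a depth-first traversal has polynomial delay and uses polynomial space. ■

## 4. Recognition of Robust Knapsack Sets

We now ask which lists of cover inequalities occur. The indices are no longer assumed to be ordered by deviation.

**Definition 3:** *A list of pairwise incomparable subsets of $N$ is $\Gamma$-realizable if it is the family of minimal covers of an instance of (RKP) with budget $\Gamma$. It is realizable if it is $\Gamma$-realizable for some $\Gamma$.*

For $\Gamma=1$, call $t_j=b-d_j$ the *tolerance* of $j$. Then $K$ is feasible exactly when

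$$a(K)\le t_j\quad\text{for all }j\in K. \tag{7}$$

Conversely, any integers $0\le a_j\le t_j$ define such an instance, with $b=\max_j t_j$.

A graph is a *threshold tolerance graph* if there are reals $w_j,\tau_j$ such that $ij$ is an edge exactly when $w_i+w_j\ge\min(\tau_i,\tau_j)$. Monma, Reed and Trotter [9] showed that these graphs can be recognized in polynomial time.

**Proposition 5:** *A list of two-element sets is realizable if and only if it is the edge set of a threshold tolerance graph on $N$. Hence its realizability can be decided in polynomial time.*

**Proof.** Given a realization with $\Gamma=1$, take $w_j=a_j$ and $\tau_j=t_j+1$. Given one with $\Gamma\ge2$, take $w_j=a_j+d_j$ and $\tau_j=b+1$.

Conversely, number the vertices so that $w_1\le\dots\le w_n$. For each $i$, the set $\{j\mid w_j<\tau_i-w_i\}$ has the form $\{1,\dots,k_i\}$ with $k_i\ge0$. A set $K$ contains no edge exactly when $K-i\subseteq\{1,\dots,k_i\}$ for all $i\in K$. This is (7) with $a_i=2^i$ and $t_i=2^i+2^{k_i+1}-1$. ■

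For sets of three items, we give a reduction from 3-SAT. Take a formula with $m$ clauses, each on three distinct variables. Number the *occurrences* of literals $1,\dots,3m$, so that clause $i$ is $\{3i-2,3i-1,3i\}$. For an occurrence $p$, let $p'<p''$ be the other two occurrences in its clause. A *conflict* is a pair $c=\{p,q\}$ of occurrences of complementary literals. We may assume that there is a conflict, since otherwise the formula is satisfiable.

Form a simple graph on the occurrences. It has a *clause edge* $u_p=p'p''$ for each occurrence $p$, and *link edges* $p'q'$ and $p''q''$ for each conflict $\{p,q\}$. Put

$$M=100\cdot5^{3m},\qquad \xi_p=M+10\cdot5^p\in(M,\,1.1M].$$

A sum of at most four of the $\xi_p$, with repetition allowed, determines its terms. Indeed, its magnitude determines their number, and the base 5 expansion then determines the terms.

The items, with preliminary weights $\bar a$ and tolerances $\bar t$, are as follows. All entries are multiples of 50.

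| Item | $\bar a$ | $\bar t$ |
|---|---|---|
| each occurrence $p$ | $\xi_p$ | $\xi_p+\xi_{p'}+\xi_{p''}$ |
| each edge $g=pq$ | $\xi_p+\xi_q$ | $5M$ |
| one item $h$ | $2.5M$ | $5M$ |
| one item $o$ | $0$ | $2.4M$ |
| $e_g$, for each link edge $g$ | $0$ | $\bar a_g$ |
| $e_c$, for each conflict $c=\{p,q\}$ | $0$ | $\bar a_{u_p}+\bar a_{u_q}$ |

The items in the first three rows are *ordinary*, and the others are *tests*. The *forbidden sets* are

$$\{p,p',p''\},\qquad\{o,h\},\qquad\{e_g,g\},\qquad\{e_c,u_p,u_q\}, \tag{8}$$

taken over all clauses, link edges $g$ and conflicts $c=\{p,q\}$. Let $\mathcal F$ be the family of sets $K$ that contain no forbidden set and satisfy $\bar a(K)\le\bar t_j$ for all $j\in K$. It contains all singletons and is closed under taking subsets.

**Lemma 4:** *A member of $\mathcal F$ has at most two ordinary items. Every minimal nonmember has at most three items.*

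**Proof.** Consider three ordinary items. If none is an occurrence, their weight exceeds $6M$, which is above every tolerance. If one or two are occurrences, their weight exceeds $4M$, while an occurrence has tolerance at most $3.3M$.

Three occurrences from one clause are forbidden. For any other three occurrences, let $i$ be the earliest clause that they meet. Since $5^{3i+1}>5^{3i}+5^{3i-1}+5^{3i-2}$, their weight exceeds the tolerance of the occurrences in clause $i$. This proves the first statement.

Now take a nonmember that contains neither a forbidden set nor three ordinary items. It exceeds the tolerance of one of its items $j$. Since tests have weight zero, $j$ and the ordinary items of the set already form a nonmember. ■

**Lemma 5:** *If the formula is satisfiable, there are integers $0\le a_j\le t_j$, with $a_j=0$ for all tests, such that $\mathcal F$ is the family defined by (7).*

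**Proof.** Fix a satisfying assignment and select one true occurrence in each clause. Let $\sigma_p=-1$ if $p$ is selected, and $\sigma_p=4$ otherwise. For all occurrences $p$, link edges $g$ and conflicts $c$, put

$$a_{u_p}=\bar a_{u_p}+\sigma_p,\qquad t_p=\bar t_p+\sigma_p,\qquad a_g=\bar a_g+1,\qquad t_{e_c}=\bar t_{e_c}+2.$$

All other values stay as in the table. If $K$ has at most three ordinary items, then $a(K)-t_j$ differs from $\bar a(K)-\bar t_j$ by at most 16. The latter is a multiple of 50, so its sign is preserved unless it is zero.

First, we show that nonmembers violate (7). By Lemma 4 and the preceding remark, it suffices to check the forbidden sets. A clause exceeds the tolerance of its selected occurrence. The sets $\{o,h\}$ and $\{e_g,g\}$ exceed $t_o$ and $t_{e_g}$. At most one occurrence of a conflict $c=\{p,q\}$ is selected, so $\sigma_p+\sigma_q\ge3$ and $\{e_c,u_p,u_q\}$ exceeds $t_{e_c}$.

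Now we show that members satisfy (7). We only need to consider $j\in K\in\mathcal F$ with $\bar a(K)=\bar t_j$. If $h\in K$, then $\bar a(K)/M$ lies in $\{2.5\}\cup(3.5,3.6]\cup(4.5,4.7]$, and no $\bar t_j/M$ lies there. So $h\notin K$, and $\bar a(K)$ is a sum of at most four of the $\xi_p$. Such a sum is neither $2.4M$ nor $5M$. By the uniqueness of these sums, the ordinary items of $K$, viewed as vertices and edges, partition the set of occurrences that defines $\bar t_j$. There are three cases.

(i) If $j$ is an occurrence $p$, the ordinary items are $p$ and $u_p$. Both sides of (7) change by $\sigma_p$.

(ii) If $j=e_g$, they are the two ends of $g$, since $\{e_g,g\}$ is forbidden. Neither side changes.

(iii) If $j=e_c$ with $c=\{p,q\}$, they form a perfect matching of $\{p',p'',q',q''\}$ other than $\{u_p,u_q\}$. Hence they are two link edges, and both sides change by 2.

In each case (7) holds with equality. ■

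For real numbers $a_j,t_j$, say that a set $D$ *overloads* $j$ if $j\in D$ and $a(D)>t_j$.

**Lemma 6:** *Suppose there are reals $a_j,t_j$ such that no member of $\mathcal F$ overloads an item, and every forbidden set overloads some item. Then the formula is satisfiable.*

**Proof.** We repeatedly use the following consequence of the hypothesis:

$$\text{if }D\text{ overloads }j\text{ and }j\in K\in\mathcal F,\text{ then }a(K)<a(D). \tag{9}$$

The table shows that the following sets belong to $\mathcal F$:

- $\{h,g\}$ and $\{o,e_c,g\}$, for every edge $g$ and conflict $c$;
- $\{o,e_g\}$ and $\{e_g,r,s\}$, for every link edge $g=rs$;
- $\{e_c,p'q',p''q''\}$, for every conflict $c=\{p,q\}$;
- $\{p,u_p\}$, for every occurrence $p$.

First, we show that $\{o,h\}$ overloads $o$. Otherwise it overloads $h$, and (9) gives $a_g<a_o$ for every edge $g$. Take a conflict $c=\{p,q\}$ and let $D=\{e_c,u_p,u_q\}$. The members $\{o,e_c,u_p\}$ and $\{o,e_c,u_q\}$ are both heavier than $D$, and their union contains $D$. By (9), $D$ overloads no item, which is a contradiction.

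Applying (9) to the item $o$, we now obtain $a_{e_g}<a_h$ for every link edge $g$, and $a_{e_c}+a_g<a_h$ for every conflict $c$ and edge $g$.

For a link edge $g=rs$, the set $\{e_g,g\}$ is thus lighter than $\{h,g\}$. It cannot overload $g$, so it overloads $e_g$. By (9),

$$a_r+a_s<a_g. \tag{10}$$

For a conflict $c=\{p,q\}$, the set $\{e_c,u_p,u_q\}$ is lighter than both $\{h,u_p\}$ and $\{h,u_q\}$. So it overloads $e_c$, and

$$a_{p'q'}+a_{p''q''}<a_{u_p}+a_{u_q}. \tag{11}$$

Put $\delta_p=a_{p'}+a_{p''}-a_{u_p}$. By (10) and (11), $\delta_p+\delta_q<0$ for every conflict $\{p,q\}$. On the other hand, each clause overloads one of its occurrences $p$, and comparison with $\{p,u_p\}$ gives $\delta_p>0$. Thus the occurrences with $\delta_p>0$ meet every clause and contain no conflict. Making their literals true satisfies the formula. ■

**Proposition 6:** *Deciding whether a list is realizable is NP-complete, even if all its sets have at most three items. For every fixed $\Gamma\ge1$, deciding whether a list is $\Gamma$-realizable is NP-complete, even if all its sets have at most $\Gamma+2$ items.*

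**Proof.** First, we show membership in NP. Take a realization, and fix its budget and the order of its deviations. Consider the conditions $f(K)\le b$ for feasible sets and $f(K)\ge b+1$ for covers, together with that order and nonnegativity. They form a feasible linear system in $(a,d,b)$ whose entries are $0$ and $\pm1$. Such a system has a rational solution of size polynomial in $n$ [15, Chapter 10], which can be scaled to integers. To verify it, run the algorithm of Proposition 1, stopping if it produces more sets than the list contains.

Next, let $\mathcal L$ be the list of minimal nonmembers of $\mathcal F$. By Lemma 4, its sets have at most three items and it can be computed in polynomial time. By Lemmas 5 and 6, it is 1-realizable exactly when the formula is satisfiable.

The list $\mathcal L$ is never $\Gamma$-realizable for $\Gamma\ge2$. In that case $f$ is additive on pairs, so that, for a link edge $g$,

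$$f(\{o,h\})+f(\{e_g,g\})=f(\{o,e_g\})+f(\{h,g\}).$$

The left side would exceed $2b$, and the right side would not. This proves the first statement, and the second for $\Gamma=1$.

Now fix $\Gamma\ge2$. Give each test a twin, and declare a set to be a member if identifying twins turns it into a member of $\mathcal F$. Take two copies of this family on disjoint item sets $N^1$ and $N^2$, and let $\mathcal G$ be the union of the two families. The minimal nonmembers of $\mathcal G$ are those of the two copies and the pairs meeting both $N^1$ and $N^2$. Let $Z$ be a set of $\Gamma-1$ new items, and let

$$\mathcal L_\Gamma=\{C\cup Z\mid C\text{ is a minimal nonmember of }\mathcal G\}.$$

Its sets have at most $\Gamma+2$ items.

Suppose the formula is satisfiable. The data of Lemma 5, with equal values for twins, describe each copy. With $L=|N^1|+1$, replace $a_j$ by $La_j+1$ and $t_j$ by $Lt_j+L-1$. This preserves (7) within each copy and makes all weights positive. Then multiply the data of the second copy by an integer larger than every tolerance of the first. Now (7) describes $\mathcal G$. Let $(a,d,b)$ be the corresponding instance with budget 1.

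Give each item of $Z$ weight $0$ and deviation $\Delta=a(N^1\cup N^2)+d(N^1\cup N^2)$. Use budget $\Gamma$ and capacity $b+(\Gamma-1)\Delta$. A set $K$ that misses an item of $Z$ has $f(K)\le(\Gamma-1)\Delta$, and so is feasible. A set $K\supseteq Z$ is feasible exactly when $K\setminus Z\in\mathcal G$. Hence $\mathcal L_\Gamma$ is $\Gamma$-realizable.

Conversely, take any $\Gamma$-realization of $\mathcal L_\Gamma$. Let $\zeta=\min_{z\in Z}d_z$, and call $j\in N^1\cup N^2$ *high* if $d_j>\zeta$. Put $t_j=b-d_j-a(Z)-d(Z)$. For $j\in K\subseteq N^1\cup N^2$, we have

$$f(K\cup Z)-b\ge a(K)-t_j.$$

Equality holds if $K$ has at most one high item and $j$ has the largest deviation in $K$. So no member of $\mathcal G$ overloads an item, while every nonmember with at most one high item does.

For two high items $i$ and $j$,

$$f(Z+i+j)=(a_i+d_i)+(a_j+d_j)+a(Z)+d(Z)-\zeta.$$

Suppose each copy contained a pair of high items belonging to $\mathcal G$. Exchanging one item between these pairs would turn two feasible sets into two covers with the same total value of $f$, which is impossible. Hence, in one of the copies, no pair of high items belongs to $\mathcal G$.

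Since two twins form a member, we can keep from each pair of twins in that copy one test that is not high. This leaves a copy of $\mathcal F$. Any two ordinary items within a forbidden set (8) form a member of $\mathcal F$, so each forbidden set has at most one high item. Lemma 6 applies, and the formula is satisfiable. ■

## 5. Concluding Remarks

We have shown that the complete list of minimal cover inequalities of (RKP) can be generated with polynomial delay and optimized over in time polynomial in its size, although recognizing such lists is NP-complete. These results are consistent. The algorithm of Proposition 2 can be run on any list of incomparable sets. It either solves the associated (0, 1) program, or reaches an open node with no leader and thereby proves that the list is not realizable. It may also succeed on lists that are not realizable.

Apart from the cost of evaluating $f$, Section 2 uses only monotonicity and the fact that a maximizer of $f(P+j)$ is a leader. This fact also holds for every gross substitutes, or M$^\natural$-concave, function $f$ [10]. For such a function, if $|A|\le|B|$ and $j\in A\setminus B$, then some $i\in B\setminus A$ satisfies $f(A)+f(B)\le f(A-j+i)+f(B+j-i)$ [11], and one takes $A=P+j$ and $B=P\cup X$. Hence Propositions 1 and 2 extend to monotone functions of this class with $f(\emptyset)\le b$, with the delay counted in evaluations of $f$.

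For fixed $\Gamma\ge2$, we have not determined whether the bound $\Gamma+2$ in Proposition 6 can be lowered.
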